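\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vep}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
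\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Coarsely quantized non-normal matrices]{Limiting spectra of coarsely quantized non-normal matrices in a random basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider bounded matrices that converge in $*$-moments to a traceless operator $\bm x$ which is not a multiple of a self-adjoint one. Jordan blocks and many other Toeplitz matrices are examples. We write these matrices in a Haar distributed real or complex basis, and apply to every entry, at its natural scale, a fixed step function of fixed point or floating point type. No noise is added. We prove that the empirical measure of the eigenvalues converges in probability to the Brown measure of the free sum of a multiple of $\bm x$ and an elliptic operator, with explicit parameters. In general this differs from the law predicted by independent errors. If only the signs of the entries of a real rotated Jordan block are kept, the normalized eigenvalues fill the annulus $\sqrt{4/\pi-1}\le |z|\le 1$. If its entries are rounded to floating point numbers with a fixed mantissa length and unbounded exponent, the empirical measure has no limit. The main step is a polynomial lower bound on the smallest singular value of these discrete matrices with dependent entries.
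\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Machine error and spectral instability}
Let $J_N$ be the nilpotent Jordan block of dimension $N$ and let $U$ be a Haar unitary matrix. Every eigenvalue of $U^*J_NU$ is zero, yet a computer places most of them near the unit circle. Basak's survey \cite[Examples 1.2 and 1.5]{B25} uses this experiment to motivate the study of random perturbations. Its Figures 4 and 5 show, for several non-normal matrices, how closely the computed eigenvalues follow those obtained by adding small Gaussian noise.

The theorems of the subject concern added noise. \'Sniady \cite{S02} proved that suitably small Gaussian noise drives the eigenvalues to the Brown measure of the limit in $*$-moments. Polynomially small noise was treated in \cite{GWZ}, and for Toeplitz matrices in \cite{BPZ,SV,B25}. For a banded Toeplitz matrix with independent noise whose norm does not vanish, the limit is the Brown measure of a free sum with a circular operator; see \cite{BCC} and \cite[Section 2.1]{B25}.

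\subsection*{The question of a fixed precision}
A machine does not gain digits as the dimension grows. The entries of $U^*J_NU$ have size $N^{-1/2}$, and keeping $p$ bits of each makes an error of size $2^{-p}N^{-1/2}$. For a fixed $p$ this is a macroscopic perturbation. It is also a deterministic function of the matrix that it perturbs. This suggests the following question.

\begin{quote}
\emph{What is the limiting spectral distribution of a randomly rotated non-normal matrix, if only a fixed number of bits of each entry is kept?}
\end{quote}

We round each entry once and study the exact eigenvalues of the result. Further errors made by an eigenvalue algorithm are not modelled. Theorem \ref{thm:main} answers the question for a large class of matrices and rounding rules. Here are two of its consequences.

\begin{example}[One bit]\label{ex:sign}
Let $U$ be Haar orthogonal, and replace each entry of $U^tJ_NU$ by its sign divided by $\sqrt N$. The empirical measure of the eigenvalues converges to a rotation invariant law with support
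\[
\{z\in\C:\ \sqrt{4/\pi-1}\le|z|\le1\}.
\]
The signs of the entries of $U$ itself give the same limit. Independent signs would fill the whole unit disk.
\end{example}

\begin{example}[Floating point numbers]\label{ex:float}
Round each entry of $U^*J_NU$ to the nearest number with a $p$-bit mantissa and an arbitrary exponent. For every fixed $p$ the empirical measure fails to converge. Its limit points live on annuli within distance $2^{-p}$ of the unit circle, and the outer radius oscillates periodically in $\log N$. In double precision the oscillation is of course far too small to be seen.
\end{example}

\subsection*{Related work}
Splitting a nonlinear function of a Gaussian variable into a linear part and an uncorrelated remainder goes back to Bussgang \cite{Bus}. The principle that the remainder acts on a spectrum like independent Gaussian noise is known as Gaussian equivalence; see \cite{CS} for kernel matrices. The closest result to ours is that of Speicher and Wendel \cite{SW}, who prove this principle for entrywise functions of \emph{symmetric} orthogonally invariant matrices by computing cumulants.

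For non-normal matrices, moments do not determine the limit of the eigenvalues, as $U^*J_NU$ itself shows. One also has to exclude extremely small singular values. Lower bounds on singular values are known for \emph{stochastic} rounding \cite{DBMID,MYD}, where the errors are independent by construction. The effect of lower precision on small singular values is examined in \cite{BDI} through perturbation bounds and experiments. We are not aware of an earlier limit law for the complex eigenvalues under deterministic rounding at a fixed precision.

Section \ref{sec:results} states the results. Section \ref{sec:lsd} derives the limit laws from a bound on the smallest singular value, and Section \ref{sec:smin} proves that bound.

\subsection{Notational conventions}
Throughout, $\K$ is $\R$ or $\C$, and $U$ is Haar distributed on the orthogonal or unitary group of $\K^N$, with columns $u_1,\dots,u_N$. The dimension $N$ may run through any infinite set of integers. We put $[N]:=\{1,\dots,N\}$. The \emph{real coordinates} of an element of $\K$ are the element itself if $\K=\R$, and its real and imaginary parts if $\K=\C$.

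For an $N\times N$ matrix $B$ we write $L_B$ for the empirical measure of its eigenvalues, $s_j(B)$ for its singular values, $s_{\min}(B)$ for the smallest one, and $B[I;J]$ for a submatrix. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$. Weak convergence is denoted by $\Rightarrow$. An event holds \emph{with high probability} if its probability tends to one. The letters $c,C$ stand for positive constants independent of $N$.

Operators belong to a von Neumann algebra with a faithful normal tracial state $\phi$. Matrices $A_N$ converge to $\bm x$ in $*$-moments if $N^{-1}\tr P(A_N,A_N^*)\to\phi(P(\bm x,\bm x^*))$ for all non-commutative polynomials $P$. The Brown measure $\bm\mu_{\bm x}$ is the probability measure with logarithmic potential $z\mapsto\phi(\log|\bm x-z|)$. We write $\bm u$, $\bm s$ and $\bm c$ for Haar unitary, standard semicircular and standard circular operators.

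\section{Quantization of non-normal matrices}\label{sec:results}

We first specify the rounding rules.

\begin{dfn}[Quantizer]
Let $q:\R\to\R$ satisfy $|q(t)|\le C(1+|t|)$, and let $\Theta$ be its set of discontinuities. Suppose that $\Theta\neq\emptyset$, that $q$ is locally constant off the closure of $\Theta$, and that the two one-sided limits of $q$ differ at each point of $\Theta$. We call $q$ a \emph{quantizer} if it is of one of the following types.
\begin{enumerate}
\item[(a)] \emph{Fixed point type:} $\sup_t|\Theta\cap[t,t+1]|<\infty$.
\item[(b)] \emph{Floating point type:} $q(2t)=2q(t)$ for all $t$, and $\Theta\cap\{1\le|t|\le2\}$ is finite.
\end{enumerate}
If $\K=\C$ we put $q(\zeta):=q(\Re\zeta)+\ii q(\Im\zeta)$. On matrices $q$ acts entrywise.
\end{dfn}

Type (a) includes the sign function, indicators of half-lines, and rounding to a grid, with or without saturation. Type (b) includes the map $\fl_p$ that rounds to the nearest point of $\{n2^e:n,e\in\Z,\ |n|<2^p\}$, with ties broken away from zero. It also includes the directed roundings to this set.

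Given deterministic matrices $A_N\in{\rm Mat}_N(\K)$, we study
\begin{equation}\label{eq:model}
X_N:=N^{-1/2}q\big(\sqrt N M_N\big),\qquad\text{where}\quad M_N:=U^*A_NU.
\end{equation}

\begin{assumption}[Non-Hermitian limit]\label{ass:A}
We have $\sup_N\|A_N\|<\infty$, and $A_N$ converges in $*$-moments to an operator $\bm x$. With $\bm x^\circ:=\bm x-\phi(\bm x)$, the numbers $v:=\phi(\bm x^\circ\bm x^{\circ*})$ and $w:=\phi((\bm x^\circ)^2)$ satisfy $|w|<v$.
\end{assumption}

\begin{assumption}[The diagonal]\label{ass:diag}
There is $\mathfrak d\in\K$ such that $N^{-1/2}q(\sqrt Nt_N)\to\mathfrak d$ whenever $t_N\to\phi(\bm x)$ in $\K$.
\end{assumption}

By the Cauchy--Schwarz inequality, $|w|<v$ means that $\bm x^\circ$ is not a multiple of a self-adjoint operator. The Toeplitz matrices $T_N(\bm a)=(a_{i-j})$ with symbol $\bm a\in L^\infty(\mathbb S^1)$ converge in $*$-moments to $\bm a(\bm u)$, and then $v=\sum_{k\ne0}|a_k|^2$ and $w=\sum_{k\ne0}a_ka_{-k}$. So they satisfy Assumption \ref{ass:A} unless the essential range of $\bm a$ lies on a line, in which case they are normal.

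Assumption \ref{ass:diag} holds with $\mathfrak d=0$ if $\phi(\bm x)=0$ or if $q$ is bounded. It holds with $\mathfrak d=\phi(\bm x)$ if $q(t)-t$ is bounded.

\subsection{Limiting spectral distribution}
Let $(g,g')$ be a centered Gaussian vector in $\K^2$ with $\E|g|^2=\E|g'|^2=v$ and $\E gg'=w$. If $\K=\C$ we take $(g,\overline{g'})$ circularly symmetric. This pair models two entries of $\sqrt NM_N$ in transposed positions. Define
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha:=v^{-1}\E[q(g)\bar g],\qquad f(\zeta):=q(\zeta)-\E q(g)-\alpha\zeta,\\
\sigma^2:=\E|f(g)|^2,\qquad\vartheta:=\E[f(g)f(g')].
\end{gathered}
\end{equation}
The number $\alpha$ is real, and $\sigma>0$ because $q$ has a jump. Expanding the centered function $f$ in Hermite polynomials gives Gebelein's inequality $|\vartheta|\le(|w|/v)\sigma^2$. In particular $|\vartheta|<\sigma^2$.

\begin{theorem}[Fixed precision]\label{thm:main}
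Let $q$ be a quantizer, and let Assumptions \ref{ass:A} and \ref{ass:diag} hold. Then $L_{X_N}\Rightarrow\bm\mu_{\bm y}$ in probability, where
\[
\bm y:=\mathfrak d+\alpha\bm x^\circ+\sqrt{\vartheta}\,\bm s+\sqrt{\sigma^2-|\vartheta|}\,\bm c
\]
and $\bm x,\bm s,\bm c$ are $*$-free.
\end{theorem}

The last two terms of $\bm y$ form an elliptic operator. Brown measures of such free sums are computed in \cite{Z}.

\begin{corollary}[Jordan block]\label{cor:J}
Let $q$ be a quantizer and $A_N=J_N$, so that $v=1$ and $w=0$. Then $L_{X_N}$ converges in probability to $\bm\mu_{\alpha\bm u+\sigma\bm c}$. This measure is rotation invariant, with support
\[
\{z:\ \max(\alpha^2-\sigma^2,0)\le|z|^2\le\alpha^2+\sigma^2\}.
\]
The same holds for the matrix $N^{-1/2}q(\sqrt NU)$.
\end{corollary}

For $\K=\R$ and $q=\sgn$ we have $\alpha^2=2/\pi$ and $\sigma^2=1-2/\pi$. This is Example \ref{ex:sign}.

\begin{remark}
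Let $q$ be odd and $\phi(\bm x)=0$. Independent errors with the true mean square would lead to $\bm x+\vep\bm c$, where $\vep^2=\E|q(g)-g|^2=(1-\alpha)^2v+\sigma^2$. Theorem \ref{thm:main} departs from this in two ways. First, the matrix is rescaled by $\alpha$. For the Jordan block the two squared outer radii differ by $2(1-\alpha)$. Second, errors in transposed positions stay correlated. For $\K=\R$, $q=\sgn$ and the symbol $\bm a(\zeta)=\zeta+t\zeta^{-1}$ with $0<t<1$, one finds $\vartheta=\frac2\pi(\arcsin\varrho-\varrho)>0$, where $\varrho=2t/(1+t^2)$.
\end{remark}

Floating point rounding needs no normalization. The result then depends on the position of $\sqrt N$ between two powers of two, which we record by $\varsigma_N:=2^{\lfloor\log_2\sqrt N\rfloor}/\sqrt N$.

\begin{corollary}[Floating point rounding]\label{cor:fl}
Let Assumption \ref{ass:A} hold with $\phi(\bm x)=0$. For $p\ge1$ and $\varsigma\in[\frac12,1]$, let $\mu_{p,\varsigma}$ be the limit in Theorem \ref{thm:main} for the quantizer $t\mapsto\fl_p(\varsigma t)/\varsigma$.
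\begin{enumerate}
\item[(i)] If $\varsigma_N\to\varsigma$ along a subsequence, then $L_{\fl_p(M_N)}\Rightarrow\mu_{p,\varsigma}$ in probability along it.
\item[(ii)] Let $A_N=J_N$ for all $N$. Each $\mu_{p,\varsigma}$ is supported within distance $2^{-p}$ of the unit circle. For no $p$ does $L_{\fl_p(M_N)}$ converge in probability.
\item[(iii)] As $p\to\infty$, $\mu_{p,\varsigma}\Rightarrow\bm\mu_{\bm x}$ uniformly in $\varsigma$.
\end{enumerate}
\end{corollary}

\subsection{Smallest singular value}
The next result is where the jumps of $q$ are used.

\begin{theorem}[Invertibility]\label{thm:smin}
Let $q$ be a quantizer and let Assumption \ref{ass:A} hold. For every fixed $z\in\C$,
\[
\P\big(s_{\min}(X_N-z)\le N^{-6}\big)\to0.
\]
\end{theorem}

The conclusion is false for $q(t)=t$, since $s_{\min}(J_N-z)\le|z|^N$ for $|z|<1$. It is also false without the condition $|w|<v$. Indeed, if $\K=\R$, $A_N$ is skew-symmetric and $q$ is odd, then $X_N$ is singular for every odd $N$.

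\subsection*{Open problems}
We do not describe outliers. For independent noise they converge to the zeros of a random analytic function \cite{BC,BCC}, and one may ask what replaces this function in the hole of the annulus of Example \ref{ex:sign}. Our proof of Theorem \ref{thm:smin} gives no useful rate for the probability. It also needs $q$ to be a step function, although we expect Theorem \ref{thm:main} to hold for smooth non-affine $q$ as well.

\section{Proofs of the limiting laws}\label{sec:lsd}

We drop the index $N$ from $A_N$, $M_N$ and $X_N$. Put $A^\circ:=A-N^{-1}\tr A$ and $M^\circ:=U^*A^\circ U$, and let $v_N:=N^{-1}\tr A^\circ A^{\circ*}$ and $w_N:=N^{-1}\tr(A^\circ)^2$. Let $\alpha_N,f_N,\sigma_N,\vartheta_N$ be given by \eqref{eq:par} with $(v_N,w_N)$ in place of $(v,w)$. The three numbers converge to $\alpha,\sigma,\vartheta$.

Let $\Phi$ have entries $\Phi_{ij}:=N^{-1/2}f_N(\sqrt NM_{ij})\bm1(i\ne j)$. Then
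\[
X=\alpha_NM+D+\Phi,
\]
where $D_{ii}=X_{ii}-\alpha_NM_{ii}$ depends only on $u_i$, and all other entries of $D$ equal one deterministic number of size $O(N^{-1/2})$. By the growth bound on $q$, all rows and columns of $X$ and $\Phi$ have norm at most $C$. We will compare $X$ with
\[
Y:=\alpha_NM+D+\Gamma,\qquad\Gamma:=\sqrt{\vartheta_N}\,\mathsf W+\sqrt{\sigma_N^2-|\vartheta_N|}\,\mathsf G.
\]
Here $\mathsf W$ is a GUE matrix and $\mathsf G$ is a complex Ginibre matrix. Both have entries of variance $1/N$, and $U,\mathsf W,\mathsf G$ are independent. The comparison is made through
\[
\Psi_\eta(B):=\frac1N\sum_{j=1}^N\log\big(s_j(B)^2+\eta^2\big),\qquad\eta\ge0.
\]

\subsection{Two facts about Haar measure}
If $F$ is $1$-Lipschitz for the Hilbert--Schmidt norm and depends on fewer than $N$ columns, then
\begin{equation}\label{eq:conc}
\P(|F(U)-\E F(U)|\ge t)\le Ce^{-cNt^2};
\end{equation}
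see \cite[Theorem 5.17]{Me}. The restriction on the columns lets one pass from $O(N)$ to $SO(N)$. We often combine this with $\E[U^*BU]=(N^{-1}\tr B)\Id$.

Next, consider a linear image in $\R^k$, with nonsingular covariance $\Sigma$, of a uniform point on the unit sphere of $\R^d$. For $k\le d/2$ and large $d$ its density is
\[
p_{d,\Sigma}(t)=\frac{\Gamma(d/2)}{(\pi d)^{k/2}\Gamma((d-k)/2)\sqrt{\det\Sigma}}\Big(1-\frac{\langle t,\Sigma^{-1}t\rangle}{d}\Big)_+^{(d-k-2)/2}.
\]
Let $p_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. The ratio $p_{d,\Sigma}/p_\Sigma$ is largest where $\langle t,\Sigma^{-1}t\rangle=k+2$. As in \cite{DF}, Stirling's formula then gives
\begin{equation}\label{eq:dom}
p_{d,\Sigma}\le(1+Ck/d)\,p_\Sigma.
\end{equation}
For $k\le4$, expanding in $1/d$ gives
\begin{equation}\label{eq:exp}
p_{d,\Sigma}=(1+d^{-1}r_\Sigma)\,p_\Sigma+O(d^{-2})\qquad\text{in }L^1\big((1+|t|)^4dt\big),
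\end{equation}
locally uniformly in $\Sigma>0$. Here $r_\Sigma$ is a polynomial of degree four in $t$ that depends smoothly on $\Sigma$.

\subsection{Gaussian equivalence for regularized determinants}
For $S\subset[N]$ let $\cF_S$ be the $\sigma$-algebra generated by $\{u_j\}_{j\in S}$. If many columns of $U$ are left free, the corresponding rows and columns of $\Phi$ behave like independent noise.

\begin{lemma}\label{lem:col}
Let $m:=N-|S|$ be of order $N^{0.99}$. For $i\notin S$ define $e_i\in\C^{S\times\{1,2\}}$ by $e_i(j,1):=\Phi_{ji}$ and $e_i(j,2):=\overline{\Phi_{ij}}$. Put $\mathcal C:=\Id_S\otimes\big(\begin{smallmatrix}\sigma_N^2&\vartheta_N\\ \bar\vartheta_N&\sigma_N^2\end{smallmatrix}\big)$. If $B$ is $\cF_S$-measurable with $\|B\|\le1$, and $i,i'\notin S$ are distinct, then
\[
\E\big|e_i^*Be_i-N^{-1}\tr(B\mathcal C)\big|^2\le CN^{-1/4}\qquad\text{and}\qquad\E|e_{i'}^*Be_i|^2\le C/N.
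\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the orthogonal complement of $\{u_j\}_{j\in S}$. Given $\cF_S$, the vector $u_i$ is uniform on the unit sphere of the range of $P$. Put $A_1:=A$, $A_2:=A^*$ and $\xi_{j,\epsilon}:=\sqrt Nu_j^*A_\epsilon u_i$. Then $e_i(j,\epsilon)$ is a function of $\xi_{j,\epsilon}$, and the conditional covariance of $\xi$ is
\[
\Sigma_{(j,\epsilon),(j',\epsilon')}=\frac Nm\,u_j^*A_\epsilon PA_{\epsilon'}^*u_{j'}.
\]
For $j\ne j'$ this has mean zero, by the symmetry $u_j\mapsto-u_j$. For $j=j'$ we use $\E[P\,|\,u_j]=\frac m{N-1}(\Id-u_ju_j^*)$, which shows that the $2\times2$ block has mean $\big(\begin{smallmatrix}v_N&w_N\\ \bar w_N&v_N\end{smallmatrix}\big)+O(1/N)$.

Set $\rho:=N^{-0.48}$, so that $1/m=O(\rho^2)$ and $N\rho^3=N^{-0.44}$. By \eqref{eq:conc}, all entries of $\Sigma$ are within $\rho$ of their means, outside an event of probability $O(N^{-10})$. Since $\|e_i\|\le C$, such events can be ignored.

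Expand a product of at most four entries of $\sqrt Ne_i$, or of their conjugates, in real coordinates. By \eqref{eq:exp} and the condition $|w|<v$, we obtain:
\begin{enumerate}
\item[(1)] The conditional mean of the product is within $O(\rho)$ of its value for independent Gaussian pairs $(\xi_{j,1},\xi_{j,2})$ with the above $2\times2$ covariance.
\end{enumerate}
Suppose now that the product has $k$ factors with distinct indices $j$. Its conditional mean is a combination of boundedly many integrals $\int\prod_{l\le k}h(t_l)\,p_{d,\Sigma_1}(t)\,dt$, in which some $t_l$ may carry a minus sign. Here $d\in\{m,2m\}$ and $\Sigma_1=\Sigma_0+O(\rho)$ with $\Sigma_0$ scalar, and $h$ is the real function through which $f_N$ acts on each real coordinate. By \eqref{eq:par}, $h$ is orthogonal to $1$ and to $t$ for the marginal of $p_{\Sigma_0}$. Hence $\prod_lh(t_l)$ is orthogonal in $L^2(p_{\Sigma_0})$ to all polynomials of degree less than $2k$. A derivative of order $n$ of a Gaussian density in its covariance is that density times a polynomial of degree $2n$. Taylor's formula and \eqref{eq:exp} therefore give:
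\begin{enumerate}
\item[(2)] For $k=4$ the conditional mean is $O(\rho^4+\rho/m+m^{-2})=O(\rho^3)$.
\item[(3)] For $k=2$ it is $O(\rho^2)$. It changes by $O(\rho^3)$ if $m$ is replaced by $m-1$ and the covariance changes by $O(\rho^2)$.
\end{enumerate}

We prove the first bound. Split $B$ into $2\times2$ blocks $B_{jj'}$. By (1), the contribution of the blocks with $j=j'$ differs from $N^{-1}\tr(B\mathcal C)$ by a variable with second moment $O(1/N+\rho)$. For the other blocks put $b_{jj'}:=\|B_{jj'}\|+\|B_{j'j}\|$. Then $\sum_{j'}b_{jj'}^2\le C$ and $\sum_{j'}b_{jj'}\le C\sqrt N$. The second moment of their contribution is a sum over two pairs of indices. Terms with two distinct indices give $O(1/N)$. Terms with three distinct indices vanish in the independent model, so by (1) they give $O(\rho)$. By (2), terms with four distinct indices give $O(N\rho^3)$. This proves the first bound.

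For the second bound put $\cS:=N\E[e_ie_i^*\,|\,\cF_S]$ and $\cS':=N\E[e_ie_i^*\,|\,\cF_{S\cup\{i'\}}]$. Revealing $u_{i'}$ replaces $\Sigma$ by $(m\Sigma-\xi'\xi'^*)/(m-1)$, where $\xi'$ is defined like $\xi$ with $i'$ in place of $i$. By \eqref{eq:conc} we may assume that the entries of $\xi'$ are bounded by $\log N$, and then the entries of $\Sigma$ change by $O(\rho^2)$. By (1) and (3),
\[
\|\cS\|_{\HS}^2\le CN+CN^2\rho^4\le CN,\qquad\|\cS'-\cS\|\le C+CN\rho^3\le C.
\]
Since $e_i$ and $e_{i'}$ have the same law given $\cF_S$, we conclude that
\[
\E|e_{i'}^*Be_i|^2=N^{-1}\E[e_{i'}^*B\cS'B^*e_{i'}]\le C/N+N^{-2}\E\tr(B\cS B^*\cS)\le C/N.\qedhere
\]
\end{proof}

The same two bounds hold for the vectors built from $\Gamma$ in place of $\Phi$, if $B$ is independent of them. Indeed, these vectors are independent and Gaussian with covariance $\mathcal C/N$. We now use a Lindeberg replacement, many rows and columns at a time.

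\begin{proposition}\label{prop:comp}
For $z\in\C$ and $\eta\in(0,1]$,
\[
\E|\Psi_\eta(X-z)-\Psi_\eta(Y-z)|\le C\eta^{-2}N^{-1/200}.
\]
\end{proposition}

\begin{proof}
Partition $[N]$ into sets $I_1,I_2,\dots$ with sizes of order $N^{0.99}$. Let $X^{(t)}$ be obtained from $X$ by replacing $\Phi_{ij}$ with $\Gamma_{ij}$ whenever $i$ or $j$ lies in $I_1\cup\dots\cup I_t$. These matrices interpolate between $X$ and $Y$. Fix $t$, and put $m:=|I_t|$ and $S:=[N]\setminus I_t$.

For any $B$ we have $N\Psi_\eta(B)=\log|\det(\mathcal H-\ii\eta)|$, where $\mathcal H=\big(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\big)$ is indexed by $[N]\times\{1,2\}$. List the indices in $S\times\{1,2\}$ first. For both $B=X^{(t-1)}-z$ and $B=X^{(t)}-z$ we can write
\[
\mathcal H=\begin{pmatrix}H&K+W\\(K+W)^*&Z+Z'\end{pmatrix}.
\]
Here $W$ and $Z'$ hold the entries of $\Phi$, respectively $\Gamma$, that are exchanged at step $t$. The blocks $H,K,Z$ are the same in both cases.

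Let $\mathcal G$ be generated by $\cF_S$ and by the entries of $\Gamma$ used before step $t$. Then $G:=(H-\ii\eta)^{-1}$ is $\mathcal G$-measurable. The vectors $u_i$, $i\in I_t$, span an $\cF_S$-measurable space. Hence the columns of $K$ lie in a $\mathcal G$-measurable space $\mathcal K$ of dimension at most $4m+2$. Let $\Pi$ be the projection onto $G\mathcal K+G^*\mathcal K$. Let $\Xi$ be the value of $\E[W^*GW\,|\,\mathcal G]$ in the Gaussian case.

Each column of $W$ is a fixed coordinate projection of some $e_i$, or of its Gaussian counterpart. Apply Lemma \ref{lem:col} to compressions of $\Pi$ and of $\eta G$, conditionally on the earlier entries of $\Gamma$. Using also $\E|\Phi_{ij}|^2\le C/N$, we get in both cases
\begin{equation}\label{eq:W}
\E\|W\|_{\HS}^2\le Cm,\qquad\E\Big[\|Z'\|_{\HS}^2+\|\Pi W\|_{\HS}^2+\eta^2\|W^*GW-\Xi\|_{\HS}^2\Big]\le\frac{Cm^2}N.
\end{equation}

Now $\det(\mathcal H-\ii\eta)=\det(H-\ii\eta)\det\mathsf S$. We compare the Schur complement $\mathsf S$ with a matrix $\mathsf S_0$ that is common to both cases:
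\[
\mathsf S:=Z+Z'-\ii\eta-(K+W)^*G(K+W),\qquad\mathsf S_0:=Z-\ii\eta-K^*GK-\Xi.
\]
For $F\in\{K,K+W\}$ put $\mathsf T_F:=(\Id+F^*G^*GF)^{-1/2}$. We have $\Im G=\eta G^*G=\eta GG^*$, and so $\Im\Xi\ge0$. Thus $\mathsf T_K\mathsf S_0\mathsf T_K$ and $\mathsf T_{K+W}\mathsf S\mathsf T_{K+W}$ have imaginary parts at most $-\eta$, and their inverses have norm at most $1/\eta$. Applying $\log|\det(\Id+R)|\le\|R\|_1$ in both directions gives
\begin{equation}\label{eq:schur}
\big|\log|\det\mathsf S|-\log|\det\mathsf S_0|\big|\le\eta^{-1}\max_F\|\mathsf T_F(\mathsf S-\mathsf S_0)\mathsf T_F\|_1.
\end{equation}
By the choice of $\Pi$,
\[
\mathsf S-\mathsf S_0=Z'-(W^*GW-\Xi)-K^*G\Pi W-W^*\Pi GK.
\]
The matrices $\mathsf T_F$, $GF\mathsf T_F$ and $G^*F\mathsf T_F$ are contractions. So $GK\mathsf T_F$ and $G^*K\mathsf T_F$ have Hilbert--Schmidt norm at most $\sqrt{2m}+\|W\|_{\HS}/\eta$. The trace norm in \eqref{eq:schur} is therefore at most
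\[
\sqrt{2m}\big(\|Z'\|_{\HS}+\|W^*GW-\Xi\|_{\HS}\big)+2\big(\sqrt{2m}+\|W\|_{\HS}/\eta\big)\|\Pi W\|_{\HS}.
\]
By \eqref{eq:W}, the expectation of \eqref{eq:schur} is at most $C\eta^{-2}m\sqrt{m/N}$. Summing over $t$ and dividing by $N$ proves the proposition.
\end{proof}

\subsection{Removing the regularization}
The following estimate is of a standard kind; compare \cite{S02}.

\begin{lemma}\label{lem:wegner}
For deterministic $B$ and $\tau,\eta>0$, we have $\E(\Psi_\eta-\Psi_0)(B+\tau\mathsf G)\le3(\eta/\tau)^{2/3}$.
\end{lemma}

\begin{proof}
By scaling we take $\tau=1$. Put $V:=B+\mathsf G$, $R:=(VV^*+\eta^2)^{-1}$ and $r:=N^{-1}\tr R$. Gaussian integration by parts gives $\E\tr(\mathsf GV^*R)=N\eta^2\E r^2$. Since $\|V^*R\|_{\HS}^2\le Nr$ and $\E\|\mathsf G\|_{\HS}^2=N$, we get $\eta^2(\E r)^2\le(\E r)^{1/2}$. Thus $\E r\le\eta^{-4/3}$. Now integrate $\partial_\eta\Psi_\eta=2\eta r$.
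\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Theorem \ref{thm:smin}]
We use Girko's criterion \cite[Lemma 2.2]{B25}. It states that probability measures with bounded second moments converge weakly in probability if their logarithmic potentials converge in probability at almost every point. Since $\|X\|_{\HS}^2\le CN$, it suffices to show that $\Psi_0(X-z)\to\psi_0(\bm y)$ in probability for each $z$, where
\[
\psi_\eta(\bm y):=\phi\big(\log(|\bm y-z|^2+\eta^2)\big).
\]

We first treat $Y$. By \eqref{eq:conc} and Assumption \ref{ass:diag}, $\max_i|D_{ii}-\mathfrak d+\alpha\phi(\bm x)|\to0$ in probability. The matrix $D$ is diagonal up to a rank one term of norm $O(\sqrt N)$. By interlacing, this term changes $\Psi_\eta(Y-z)$ by $O(N^{-1}\log N)$ with high probability, for each fixed $\eta>0$. Without it, $Y$ has bounded norm with high probability and converges to $\bm y$ in $*$-moments in probability. This is the asymptotic freeness of GUE and deterministic matrices \cite[Section 5.4]{AGZ}. Hence $\Psi_\eta(Y-z)\to\psi_\eta(\bm y)$ in probability. Lemma \ref{lem:wegner} applies to $Y-z$ conditionally on $U$ and $\mathsf W$, uniformly in $N$. Together with Fatou's lemma it gives
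\begin{equation}\label{eq:limweg}
0\le\psi_\eta(\bm y)-\psi_0(\bm y)\le3\eta^{2/3}(\sigma^2-|\vartheta|)^{-1/3}.
\end{equation}
Letting $\eta\to0$, we find that $\Psi_0(Y-z)\to\psi_0(\bm y)$ in probability.

Now take $\eta:=N^{-1/600}$. By Proposition \ref{prop:comp} and Lemma \ref{lem:wegner},
\[
\E|\Psi_\eta(X-z)-\Psi_0(Y-z)|+\E(\Psi_{2\eta}-\Psi_\eta)(X-z)\le CN^{-1/900}.
\]
For $s\ge N^{-6}$, considering $s\le\eta$ and $s>\eta$ separately shows that
\[
\log\Big(1+\frac{\eta^2}{s^2}\Big)\le C\log N\cdot\log\Big(1+\frac{3\eta^2}{s^2+\eta^2}\Big).
\]
So, by Theorem \ref{thm:smin}, with high probability
\[
0\le(\Psi_\eta-\Psi_0)(X-z)\le C\log N\cdot(\Psi_{2\eta}-\Psi_\eta)(X-z).
\]
The right side tends to zero in probability, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:J}]
Here $\bm x=\bm u$ and $\mathfrak d=0$. Also $\vartheta=0$, because $g$ and $g'$ are independent. The operator $\alpha\bm u+\sigma\bm c$ is $R$-diagonal, and its Brown measure is known to be rotation invariant with the stated support; see \cite{HL} and \cite[Section 1.5]{BC}.

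For the last claim, $U$ has the law of $U^*U'U$ with $U'$ an independent copy. The matrices $U'$ converge to $\bm u$ in $*$-moments in probability. We condition on them and apply Theorem \ref{thm:main} along subsequences on which this convergence is almost sure.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fl}]
(i) Since $\varsigma_N\sqrt N$ is a power of two, we have $\fl_p(M)=\varsigma_N^{-1}N^{-1/2}\fl_p(\sqrt N\varsigma_NM)$. Apply Theorem \ref{thm:main} to $\varsigma_NA_N$ and rescale.

(ii) Put $h:=2^{-p}$. As $\fl_p$ is odd and $|\fl_p(t)-t|\le h|t|$,
\begin{equation}\label{eq:h}
(1-\alpha)^2v+\sigma^2\le h^2v.
\end{equation}
For $v=1$ this yields $(1-h)^2\le\alpha^2-\sigma^2$ and $\alpha^2+\sigma^2\le(1+h)^2$, which locates the support. Its squared outer radius is $R(\varsigma):=\varsigma^{-2}\E|\fl_p(\varsigma g)|^2$, and $R(2\varsigma)=R(\varsigma)$. Suppose that $R$ were constant on $[\frac12,1]$. Then
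\[
\int_0^\infty\big(\fl_p(t)^2-Rt^2\big)e^{-\lambda t^2}dt=0\qquad\text{for all }\lambda>0.
\]
By uniqueness of Laplace transforms, $\fl_p(t)^2=Rt^2$ almost everywhere, which is false. Every $\varsigma\in[\frac12,1]$ is a limit point of $\varsigma_N$, so (i) gives two different subsequential limits.

(iii) By \eqref{eq:h}, $\|\bm y-\bm x\|\le Ch$ and $\alpha\ge\frac12$. The quantizer is constant on intervals of length at least $ch$ that cover $[1,2]$. Hence $\sigma\ge ch$, and so $\sigma^2-|\vartheta|\ge ch^2$.

For almost every $z$ we have $\psi_0(\bm x)>-\infty$, so that the law of $|\bm x-z|$ has no atom at zero. The quantile functions of $|\bm x-z|$ and $|\bm y-z|$ differ by at most $Ch$. For fixed $K>1$ it follows that $|\psi_{Kh}(\bm y)-\psi_{Kh}(\bm x)|\le C/K$. It also follows, by bounded convergence, that $\psi_{Kh}(\bm y)-\psi_{h/K}(\bm y)\to0$ as $p\to\infty$. With \eqref{eq:limweg} at $\eta=h/K$ we get
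\[
\limsup_{p\to\infty}|\psi_0(\bm y)-\psi_0(\bm x)|\le CK^{-2/3}
\]
for any choice of $\varsigma=\varsigma(p)$. Let $K\to\infty$ and apply Girko's criterion.
\end{proof}

\section{Proof of the bound on the smallest singular value}\label{sec:smin}

We follow Rudelson and Vershynin \cite{RV08} in first showing that almost null vectors are spread out, and then studying one row given all the others. The difficulty is to find any randomness left in that row. We show that it contains many entries so close to a jump of $q$ that a tiny rotation of two basis vectors carries one of them across the jump and changes no other entry of $X$. These entries supply almost independent fair bits. Small rotations of a Haar matrix were used as a source of randomness in \cite{RV14}. Ours play the part that switchings play for random regular digraphs \cite{Co}.

For $q$ of fixed point type, let $\ell:=1$ and let $\Theta_0$ consist of one point of $\Theta$. For $q$ of floating point type, let $\ell:=\log N$ and $\Theta_0:=\{\theta\in\Theta:N^{-1/2}\le|\theta|\le1\}$. In both cases $\Theta_0$ is uniformly bounded and $c\ell\le|\Theta_0|\le C\ell$. Each $\theta\in\Theta_0$ is at distance at least $cN^{-1/2}$ from the rest of $\Theta$, and the jump of $q$ at $\theta$ has size at least $cN^{-1/2}$. Counting the points of $\Theta$ in dyadic and in unit intervals, we also find that
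\begin{equation}\label{eq:nbhd}
\Leb\{t\in\mathcal I:\dist(t,\Theta)\le s\}\le C\ell s\Leb(\mathcal I)
\end{equation}
for all $s\ge N^{-2}$ and all intervals $\mathcal I$ of length at least one.

For a parameter $\Lambda\ge1$ put
\[
\kappa:=\frac{\Lambda}{N\ell},\qquad\cJ_i:=\big\{j\ne i:\ \dist(\sqrt N\Re M_{ij},\Theta_0)<\kappa\big\}.
\]

\subsection{Spread of almost null vectors}
Call an index $j$ \emph{large} for a unit vector $x\in\C^N$ if $|x_j|\ge N^{-2}$.

\begin{lemma}\label{lem:spread}
There is $\vep>0$ with the following properties.
\begin{enumerate}
\item[(i)] With high probability, every unit vector $x$ with $\|(X-z)x\|\le N^{-6}$ or $\|x^*(X-z)\|\le N^{-6}$ has at least $\vep N$ large indices.
\item[(ii)] For every $k$ there is $\Lambda$ such that the following holds with high probability. For all $I,J\subset[N]$ of size at least $\vep N$, at least $\vep N/2$ indices $i\in I$ satisfy $|\cJ_i\cap J|\ge k$.
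\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be bounded and traceless. By \eqref{eq:conc} and a net argument,
\[
\P\big(\|(U^*BU)[S;S]\|\ge\delta\big)\le C^{|S|}e^{-c\delta^2N}\qquad\text{for }1\le|S|<N.
\]
We apply this to $B=A^\circ$ and $B=A^{\circ*}A^\circ-v_N$, and take a union bound over $S$. For $x$ supported on $S$,
\[
\|(Mx)_{S^c}\|^2=x^*M^{\circ*}M^\circ x-\|(M^\circ x)_S\|^2.
\]
Hence, for some $\vep_0,c_0>0$, the following event $\mathcal R$ holds with high probability: $\|(Mx)_{S^c}\|\ge c_0\|x\|$ whenever $|S|\le2\vep_0N$ and $x$ is supported on $S$.

Let $I,J$ be disjoint sets of size at most $\vep_0N$. Reveal $\{u_j\}_{j\in J}$, and then the vectors $u_i$, $i\in I$, one at a time. Let $S$ be the set of indices revealed before $i$, and put $\xi:=(\sqrt NM_{ij})_{j\in J}$. For $x$ supported on $J$,
\[
\E\Big[\big|\textstyle\sum_jx_j\xi_j\big|^2\,\Big|\,\cF_S\Big]=\dfrac N{N-|S|}\,\|(Mx)_{S^c}\|^2.
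\]
So the conditional covariance of $\xi$ lies between $c_0^2$ and $C$ on an $\cF_S$-measurable event containing $\mathcal R$. On that event, \eqref{eq:dom} shows that
\begin{equation}\label{eq:seq}
\text{the conditional law of $\xi$ is at most $1+C|J|/N$ times the law of $\gamma+\gamma'$.}
\end{equation}
Here $\gamma$ has i.i.d.\ Gaussian coordinates in $\K$ of variance $c_0^2$, and $\gamma'$ is an independent centered Gaussian vector with covariance at most $C$.

(i) Fix $J$ of size $\lceil\vep N\rceil$ and $x$ supported on $J$ with $\|x\|\ge\frac12$. Let $\tilde\gamma$ be an independent copy of $\gamma$, and put $\Delta_j:=q(\gamma_j+\gamma_j')-q(\tilde\gamma_j+\gamma_j')$. As $q$ has a jump, $\P(|\Delta_j|\ge c)\ge c$. Therefore $\sum_j|x_j\Delta_j|^2\ge c$ with probability at least $c$. Given $\gamma'$, the $\Delta_j$ are independent and symmetric. The Paley--Zygmund inequality for random signs gives $\P(|\sum_jx_j\Delta_j|\ge c)\ge c$, and so
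\[
\P\Big(\big|\textstyle\sum_jx_jq(\gamma_j+\gamma_j')\big|\ge c_1\Big)\ge2c_1
\]
for some $c_1>0$ independent of $\vep$. For small $\vep$, \eqref{eq:seq} shows that $\sqrt N|(Xx)_i|\ge c_1$ with conditional probability at least $c_1$. Taking $|I|=\lfloor\vep_0N\rfloor$, Chernoff's bound gives
\begin{equation}\label{eq:onex}
\P\big(\mathcal R\cap\{\|(Xx)_{J^c}\|\le c_2\}\big)\le e^{-c_2N},
\end{equation}
with $c_2>0$ independent of $\vep$.

We pass to all $x$ by random rounding, as in \cite{Li}. Given a unit vector $x$ supported on $J$, round its real and imaginary parts independently and without bias to the grid $\delta|J|^{-1/2}\Z$. The columns of $X$ are bounded, so the result $x'$ satisfies $\E_{x'}\|X(x-x')\|^2\le C\delta^2$. For a small constant $\delta$ there is thus a grid point $x'$ with $\frac12\le\|x'\|\le2$ and $\|X(x-x')\|\le c_2/2$. There are at most $\binom N{|J|}(C/\delta)^{2|J|}$ pairs $(J,x')$. For small $\vep$, a union bound in \eqref{eq:onex} shows that with high probability $\|(Xx)_{J^c}\|\ge c_2\|x\|/2$ for all such $J$ and all $x$ supported on $J$.

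A unit vector $x$ with fewer than $\vep N$ large indices is within $N^{-3/2}$ of a vector supported on some $J$. Since $\|X-z\|\le C\sqrt N$, it satisfies $\|(X-z)x\|\ge c_2/4$. For left vectors we apply the same argument to $A^t$.

(ii) Fix disjoint $I,J$ of size $\lfloor\vep N/4\rfloor$ and $\delta>0$. By Chebyshev's inequality for $\|\gamma'\|^2$, with high probability half of the $\gamma_j'$ are bounded by a constant. Given $\gamma'$, for each such $j$ the number $\Re(\gamma_j+\gamma_j')$ falls within $\kappa$ of $\Theta_0$ independently, with probability at least $c\Lambda/N$. By \eqref{eq:seq}, if $\Lambda$ and then $N$ are large, the conditional probability of $|\cJ_i\cap J|<k$ is at most $\delta$.

The probability that $\mathcal R$ holds and that $|\cJ_i\cap J|<k$ for all $i\in I$, for some such pair $I,J$, is thus at most $4^N\delta^{\lfloor\vep N/4\rfloor}$. This tends to zero for small $\delta$. Any two sets violating (ii) contain such a pair.
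\end{proof}

\subsection{Fair bits in one row}
Put $y_j:=\sqrt N\Re M_{1j}$ for $j\ge2$. For $j\in\cJ_1$ let $\theta_j$ be the point of $\Theta_0$ within $\kappa$ of $y_j$, and let $\beta_j:=\sgn(y_j-\theta_j)$. Let $\cD$ be the data consisting of $\cJ_1$, the points $\theta_j$, and all real coordinates of the entries of $X$ other than $\Re X_{1j}$, $j\in\cJ_1$. Outside a negligible event no $\beta_j$ is zero, and then $(\cD,\beta)$ determines $X$.

\begin{lemma}\label{lem:bits}
Fix $\Lambda$. Given $\cD$, let $(\tilde\beta_j)_{j\in\cJ_1}$ be independent fair signs. The total variation distance between the laws of $(\cD,\beta)$ and $(\cD,\tilde\beta)$ tends to zero.
\end{lemma}

\begin{proof}
Given $u_1$, the vector $(\sqrt NM_{1j})_{j\ge2}$ is uniform on a sphere in $\K^{N-1}$. With high probability its radius is $\sqrt{N(v+o(1))}$, and then any two of its real coordinates have a bounded joint density. In particular $|\cJ_1|$ is tight. Reversals of different bits commute, and averaging over them makes the bits fair. So it suffices to show, for each fixed $r$, that reversing the $r$-th bit, when there is one, changes the law of $(\cD,\beta)$ by $o(1)$.

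\vskip5pt\noindent{\bf Step I (An involution):}
Fix a large constant $K$. Let $j$ be the $r$-th element of $\cJ_1$, and let $l$ be the least index with $y_l>K$. Any fixed number of the $y$'s are asymptotically independent Gaussians, so $l\le N^{1/4}$ with high probability. Write
\[
(y_j,y_l)=R(\cos\varphi,\sin\varphi),\qquad\theta_j=R\cos\varphi_0,\qquad\varphi,\varphi_0\in(0,\pi).
\]
Let $\mathsf R$ be the real rotation of the coordinates $j,l$ for which passing from $U$ to $U':=U\mathsf R$ replaces $\varphi$ by $2\varphi_0-\varphi$. Since $R>K$ and $|y_j-\theta_j|<\kappa$, its angle $\chi$ satisfies
\[
|\chi|\le\chi_0:=4\kappa/K.
\]
The large entry $y_l$ is used only to gain the factor $1/K$ here.

For fixed $(j,l,\theta_j)$, the map $U\mapsto U'$ is a reflection of each circle swept out by the rotations of $u_j,u_l$. It is therefore an involution that preserves Haar measure. Let $\Omega$ be the set of $U$ such that $j$ and $l$ are defined, $U'$ has the same $l$ and the same $\cD$ as $U$, and the bits of $U'$ are those of $U$ with $\beta_j$ reversed. Then $U\mapsto U'$ is a measure preserving involution of $\Omega$. So the change in total variation is at most $\P(|\cJ_1|\ge r,\ U\notin\Omega)$. We will show that
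\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}\P(|\cJ_1|\ge r,\ U\notin\Omega)\le C\Lambda/K
\end{equation}
with $C$ independent of $K$. Letting $K\to\infty$ then proves the lemma.

\vskip5pt\noindent{\bf Step II (The first row):}
The new value $y_j'$ of $y_j$ satisfies $y_j+y_j'=2\theta_j\cos(\chi/2)$. Thus $y_j'-\theta_j=-(y_j-\theta_j)+O(\kappa^2)$. With high probability $\max_{n\ge2}\sqrt N|M_{1n}|\le\log N$, and then the other real coordinates of $\sqrt NM_{1j}$ and $\sqrt NM_{1l}$ move by less than $N^{-3/4}$. So the first row behaves as required by $\Omega$, unless one of the following occurs:
\begin{itemize}
\item for some $n$, $\dist(y_n,\Theta_0)$ is within $C\kappa^2$ of $0$ or of $\kappa$;
\item $\K=\C$, and $\sqrt N\Im M_{1n}$ is within $N^{-3/4}$ of $\Theta$ for some $n\in\cJ_1$;
\item a real coordinate of $\sqrt NM_{1n}$ is within $N^{-3/4}$ of $\Theta\cup\{K\}$ for some $2\le n\le N^{1/4}$.
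\end{itemize}
By the density bound, \eqref{eq:nbhd} and a union bound, each of these has probability $o(1)$.

\vskip5pt\noindent{\bf Step III (The other rows):}
Let $\cF$ be generated by $u_1$ and the first row of $M$. It determines $j$, $l$ and $\mathsf R$. The remaining real coordinates that can move are
\[
\zeta=\sqrt N\Re(\omega M^\circ_{ab}),\qquad a\ne1,\quad\{a,b\}\cap\{j,l\}\ne\emptyset,\quad\omega\in\{1,-\ii\}\cap\K.
\]
Define $\zeta^\flat$ by $\zeta(U\mathsf R)-\zeta(U)=\chi_0\zeta^\flat(U)$. Only two rows and two columns are involved, and $\|\mathsf R^tM^\circ\mathsf R-M^\circ\|_{\HS}\le C\chi_0$. Hence
\begin{equation}\label{eq:sum}
\sum_\zeta\big(1+\zeta^2+(\zeta^\flat)^2\big)\le CN.
\end{equation}
The corresponding coordinate of $X$ can change only on the event
\[
\mathcal B_\zeta:=\{\dist(\zeta+c_\zeta,\Theta)\le\chi_0|\zeta^\flat|\}.
\]
Here $c_\zeta$ is a deterministic shift, which is zero unless $a=b$.

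Let $\mathcal E$ be the event that all inner products among the $3N$ vectors $u_n$, $A^\circ u_n$, $A^{\circ*}u_n$ are within $N^{-1/3}$ of their means. By \eqref{eq:conc} it holds with high probability. We claim that
\begin{equation}\label{eq:claim}
\P(\mathcal B_\zeta\cap\mathcal E\,|\,\cF)\le C\ell\chi_0\,\E\big[1+\zeta^2+(\zeta^\flat)^2\,\big|\,\cF\big].
\end{equation}
By \eqref{eq:sum}, these bounds add up to at most $C\ell\chi_0N=4C\Lambda/K$. Together with Step II this gives \eqref{eq:goal}.

\vskip5pt\noindent{\bf Step IV (Proof of \eqref{eq:claim}):}
We move $U$ along a random circle on which the first row is constant. Let $V:=\{u_1,A^*u_1\}^\perp\subset\K^N$, with orthogonal projection $\Pi_V$. Let $P_0$ be the direct sum of $\lfloor\frac12\dim V\rfloor$ copies of $\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)$ in an orthonormal basis of $V$, extended by zero. Let $P$ be its conjugate by a Haar distributed isometry of $V$, independent of $U$ given $u_1$. Put
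\[
U_t:=e^{tP}U=\big(\Id+P\sin t+P^2(1-\cos t)\big)U.
\]
The isometry $e^{tP}$ fixes $u_1$ and $A^*u_1$, so it does not change the first row of $M$. Hence, for each $t$, the pairs $(P,U_t)$ and $(P,U)$ have the same law given $\cF$. The functions $\zeta(U_t)$ and $\zeta^\flat(U_t)$ are trigonometric polynomials of degree at most two.

The derivative of $\zeta(U_t)$ at $t=0$ is $\dot\zeta=\sqrt N\tr(PQ)$, where
\[
Q:=\tfrac12\Pi_V(T-T^*)\Pi_V,\qquad T:=\omega(u_bu_a^*A^\circ-A^\circ u_bu_a^*).
\]
Since $a\neq1$, on $\mathcal E$ we have $\Pi_Vu_a=u_a+o(1)$, and therefore
\[
2Qu_a=-\Pi_V\big(\omega A^\circ u_b+\bar\omega\bm1(a=b)A^{\circ*}u_b\big)+o(1).
\]
Up to $o(1)$, the norm of this vector is at least the distance from $A^\circ u_b$ to the span of $A^{\circ*}u_b$, $u_1$ and $A^{\circ*}u_1$. On $\mathcal E$ this distance is $(v-|w|^2/v)^{1/2}+o(1)$, whether or not $b=1$. By Assumption \ref{ass:A} we get $\|Q\|\ge c$.

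The matrix $Q$ is skew-adjoint and bounded, and has rank at most four. The isometries of $V$ act irreducibly on the traceless skew-adjoint operators on $V$. These form a real space of dimension of order $N^2$, while $\|P\|_{\HS}^2$ is of order $N$. So Schur's lemma gives $\E[\dot\zeta^2\,|\,U]\ge c$ on $\mathcal E$. Also $\E[\dot\zeta\,|\,U]=0$, and \eqref{eq:conc} gives $\E[\dot\zeta^4\,|\,U]\le C$. By the Paley--Zygmund inequality, there is $c_3>0$ with $\P(|\dot\zeta|\ge c_3\,|\,U)\ge c_3$ on $\mathcal E$. Averaging over $t\in[0,2\pi]$, we obtain
\begin{align*}
c_3\P(\mathcal B_\zeta\cap\mathcal E\,|\,\cF)&\le\P(\mathcal B_\zeta,\ |\dot\zeta|\ge c_3\,|\,\cF)\\
&=\frac1{2\pi}\E\Big[\Leb\big\{t:U_t\in\mathcal B_\zeta,\ |\tfrac d{dt}\zeta(U_t)|\ge c_3\big\}\,\Big|\,\cF\Big].
\end{align*}

Let $H:=1+\max_t(|\zeta(U_t)|+|\zeta^\flat(U_t)|)$. When $U_t\in\mathcal B_\zeta$, the number $\zeta(U_t)$ lies in $[-H,H]$ and within $\chi_0H$ of $\Theta-c_\zeta$. By \eqref{eq:nbhd}, such numbers form a set of measure at most $C\ell\chi_0H^2$. A nonconstant trigonometric polynomial of degree two takes each value at most four times in a period. By a change of variables, the set of times in the last display has measure at most $C\ell\chi_0H^2$. Finally,
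\[
H^2\le C\int_0^{2\pi}\big(1+\zeta(U_t)^2+\zeta^\flat(U_t)^2\big)\,dt,
\]
because the degrees are bounded. The conditional mean of the integrand does not depend on $t$. This proves \eqref{eq:claim}, and with it the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smin}]
Fix $k$, and take $\vep$ and $\Lambda$ from Lemma \ref{lem:spread}. Let $\mathcal A_i$ be the event that there are unit vectors $x,\tilde x$ such that
\[
\|(X-z)x\|\le N^{-6},\qquad\|\tilde x^*(X-z)\|\le N^{-6},
\]
the index $i$ is large for $\tilde x$, and at least $k$ elements of $\cJ_i$ are large for $x$.

Suppose that $s_{\min}(X-z)\le N^{-6}$ and that both conclusions of Lemma \ref{lem:spread} hold. Applying them to the two singular vectors shows that $\mathcal A_i$ occurs for at least $\vep N/2$ indices $i$. By Markov's inequality and invariance under permutations of the basis,
\begin{equation}\label{eq:markov}
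\P(s_{\min}(X-z)\le N^{-6})\le2\vep^{-1}\P(\mathcal A_1)+o(1).
\end{equation}

The event $\mathcal A_1$ is determined by $(\cD,\beta)$. Fix $\cD$ and write $X(\beta)$ for the corresponding matrix. Suppose that some choice of bits produces $\mathcal A_1$, and keep the vector $x$ that belongs to this choice. Rows $2,\dots,N$ do not depend on the bits. So, for every $\beta$, the last $N-1$ coordinates of $(X(\beta)-z)x$ have norm at most $N^{-6}$. If $\beta$ also produces $\mathcal A_1$, we pair $(X(\beta)-z)x$ with the vector $\tilde x$ that belongs to $\beta$, and find
\begin{equation}\label{eq:small}
|((X(\beta)-z)x)_1|\le2N^{-4}.
\end{equation}

On the other hand, $((X(\beta)-z)x)_1=\lambda_0+\sum_{j\in\cJ_1}\lambda_j\beta_j$, where $\lambda_j$ is $\frac12N^{-1/2}x_j$ times the jump of $q$ at $\theta_j$. Thus $|\lambda_j|\ge cN^{-3}$ for at least $k$ indices. Erd\H{o}s's form of the Littlewood--Offord lemma \cite{Er} says that a sum of $n$ independent fair signs, with real coefficients of modulus at least $\lambda$, falls in a given interval of length $\lambda$ with probability at most $Cn^{-1/2}$. Applied to the real or the imaginary parts, it shows that at most a fraction $Ck^{-1/2}$ of all $\beta$ satisfy \eqref{eq:small}.

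By Lemma \ref{lem:bits}, $\P(\mathcal A_1)\le Ck^{-1/2}+o(1)$. Since $\vep$ does not depend on $k$, letting $N\to\infty$ and then $k\to\infty$ in \eqref{eq:markov} completes the proof.
\end{proof}

\end{document}
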